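# Finding Optimal Tours in Endpoint-Independent Networks with Small Integer Costs in $\exp(n^{o(1)})$ Time, with High Probability

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $G$ be an $n$-vertex directed network drawn from any endpoint-independent distribution, with integer edge costs of at most $2^{\sqrt{\log n}}$ bits. We give a randomized algorithm that runs in time $\exp(n^{o(1)})$ and, with probability $1-o(1)$, finds a minimum cost Hamiltonian cycle of $G$ if there is one. An adversary may even choose the entire cost matrix, provided that its columns are then permuted at random.

The same bound holds for Hamiltonian paths between two given vertices, and hence for an NP-hard class of shortest simple path instances with negative cycles. Earlier exact average-case algorithms for weighted tours assume independent costs from special distributions.

## 1 Introduction

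Kolliopoulos and Stein [KS95] compute single-source shortest paths with real costs in $O(n^2\log n)$ expected time in the endpoint-independent model of Bloniarz [B83]. In this model the costs leaving each vertex are arbitrary, and only their endpoints are random. Their algorithm stops when it finds a negative cycle, because the shortest simple path problem then contains the asymmetric traveling salesman problem (abbreviated ATSP). We ask whether random endpoints also help with ATSP.

We show that they do. For integer costs of at most $2^{\sqrt{\log n}}$ bits, which includes all polynomially bounded costs, we find an optimal tour with probability $1-o(1)$ in time
$$\exp\left(2^{O(\sqrt{\log n}\,\log\log n)}\right).$$
This is eventually smaller than $\exp(n^\varepsilon)$ for every $\varepsilon>0$. Edges may be missing, and costs may be negative, tied or dependent. The algorithm does not certify that its tour is optimal, and its constants are very large.

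We use only one consequence of endpoint independence: the distribution is unchanged when a single permutation is applied to the columns of the cost matrix. Such a permutation leaves the assignment problem intact and changes only which assignments are tours. The analysis therefore has to cope with a worst-case family of cheap assignments. We prove that, after $n^{o(1)}$ edges of the optimal tour are fixed, its competitors within any distance $D$ form polynomially many clusters of radius much smaller than $D$. The algorithm descends through these clusters.

**Previous and Related Work.** Bellmore and Malone [BM71] and Karp [K79] used the fact that, for independent and identically distributed costs, the optimal assignment is a random permutation. For uniform costs, Frieze and Sorkin [FS07] solved ATSP exactly in time $\exp(n^{1/2+o(1)})$ with high probability. A preprint of Bell and Frieze [BF23] states a quasi-polynomial bound for a class of smooth distributions. Polynomial expected time was recently obtained for independent uniform costs [A26], and for that distribution it is much faster than our algorithm.

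For general endpoint-independent networks we know of no earlier bound better than the worst-case one. That bound is now $2^{o(n)}$. The exponent reported in [R26] for integer costs, due to Jabal Ameli, Mohrin, Nederlof and Wang, is $O(n\log\log n/(\log n)^{1/36})$.

We borrow several tools. Adding subtour constraints one at a time goes back to [DFJ54]. We use the isolation lemma [MVV87], a formula of Boccara [B80], and permanents modulo 4 [V79, BH19]. The idea of selecting permutations of one sign by combining the permanent with the determinant is from [BHK22].

Section 2 gives the algorithm and the main theorem. Section 3 proves the clustering property. Section 4 lists open questions.

## 2 The Algorithm

A network is an $n\times n$ cost matrix, in which $+\infty$ marks a missing edge. Its finite entries are integers of absolute value at most $C$. An *assignment* is a bijection from rows to columns, which we also view as a set of edges. The *distance* between two assignments is the number of rows on which they differ, and $B(h,r)$ is the set of assignments within distance $r$ of $h$. A family of assignments is *$(d,N)$-sparse* if it has no $N$ members at pairwise dist2ance at least $d$.

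Logarithms are to base 2, and $n$ is sufficiently large throughout. Put
$$\Gamma=2^{\lceil 6\sqrt{\log n}\,\log\log n\rceil}.$$
The *scales* are the numbers $D_j=4n/\Gamma^j$, $j\ge0$, that are at least $\Gamma^{1300}$.

### 2.1 Skeleton of the algorithm

All tours have the same sign as permutations. Let $F_\tau$ be the family of assignments that have this sign and cost at most $\tau$.

Call a member $x$ of a family $F$ *locatable in $F$* if there is a set $J\subseteq x$ of at most $\Gamma^{32}$ edges such that, for every scale $D$,
$$\{g\in F\cap B(x,D/2): g\supseteq J\}\quad\text{is }(D/\Gamma^2,\,n^5)\text{-sparse}.$$

The algorithm in Figure 1 searches for locatable assignments. Its subroutine REFINE$(\tau,J,h,D)$ returns at most $n^5$ assignments and has the following specification. If the family
$$G=\{g\in F_\tau\cap B(h,D/4):g\supseteq J\}$$
is $(D/\Gamma^2,n^5)$-sparse, then every member of $G$ is within distance $D/(4\Gamma)$ of a returned assignment.

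```
procedure FAST_TOUR
    for all integers τ in [-nC, nC] and all sets J of at most Γ^32 edges do
        H := {an arbitrary assignment};  D := 4n;
        while D ≥ Γ^1300 do
            H := the union of REFINE(τ, J, h, D) over h in H;
            D := D/Γ;
        examine every assignment within distance D of a member of H;
    return the cheapest tour examined, if any;
```

Figure 1: Algorithm FAST_TOUR

**Lemma 2.1** *Suppose that* REFINE *meets its specification in time $T$. Then* FAST_TOUR *takes time $TC\,n^{O(\Gamma^{1300})}$ and examines every assignment that is locatable in some $F_\tau$.*

**Proof.** Let $J$ witness that $x$ is locatable in $F_\tau$, and consider that iteration. We claim that some $h\in H$ is always within distance $D/4$ of $x$. This is true initially. It implies $B(h,D/4)\subseteq B(x,D/2)$, so the specification preserves it. The time bound follows from $|H|\le n^{5\log n}$. ∎

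### 2.2 An implementation of REFINE

We would like to find repeatedly a member of $G$ that is far from all members found so far. There may be polynomially many of these, which is too many to impose as separate constraints. However, any number of *disjoint* balls can be excluded together.

**Lemma 2.2** REFINE *can be implemented in time $C^{O(1)}n^{O(\Gamma^2)}$ with failure probability at most $n^5 2^{-n}$.*

**Proof.** Let $d=D/\Gamma^2$. Maintain a set $Y\subseteq G$, initially empty, and repeat the following two steps.

*Covering.* Set $Y_0=Y$ and $r_i=3^id$. Process $i=0,1,\ldots$ as follows. While some remaining $y\in Y_i$ has at least $\Gamma$ remaining points of $Y_i$ within distance $2r_i$, delete all these points and put $y$ into $Y_{i+1}$. Their balls of radius $r_i$ are contained in $B(y,r_{i+1})$. Keep the balls of radius $r_i$ around the points left in $Y_i$. Each meets fewer than $\Gamma$ of the others, so they split into $\Gamma$ classes of pairwise disjoint balls.

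Since $|Y_{i+1}|\le|Y_i|/\Gamma$, only indices $i\le5\log n/\log\Gamma$ occur. We have thus covered $\bigcup_{y\in Y}B(y,d)$ by $\chi\le\Gamma^2$ classes of disjoint balls, with centers in $Y$ and radii at most $\Gamma d/4$.

*Searching.* Look for a member of $G$ outside all these balls. If there is none, return $Y$, which meets the specification. Otherwise add the member to $Y$. If $|Y|$ reaches $n^5$, then $G$ is not sparse and we stop.

For the search, give the edges independent uniform weights in $\{1,\ldots,2n^2\}$. By the isolation lemma [MVV87], if solutions exist then the lightest is unique with probability at least $1/2$. It suffices to compute the parity of the number of solutions of each weight. Repeating this with each edge deleted identifies a unique lightest solution, which we then verify. We make $n$ independent attempts.

The indicator of lying outside all the balls is
$$\prod_{\text{classes}}\Big(1-\sum_{B\text{ in the class}}\mathbf 1_B\Big).$$
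This expands into $n^{O(\chi)}$ terms. Delete the edges that conflict with $J$. Each term then counts assignments of one sign, subject to conditions on weight, cost and at most $\chi+1$ distances. All these quantities are sums over edges. After shifting the costs to be nonnegative, pack them into one integer $e(u,v)$ per edge by mixed-radix notation.

Let $A$ have entry $X^{e(u,v)}$ for each edge and $0$ elsewhere. The generating polynomials of the even and odd assignments are $(\operatorname{per}A\pm\det A)/2$, and their degree is at most $Cn^{O(\chi+1)}$. The permanent over $\mathbb Z_4[X]/(X^m)$ can be computed in time polynomial in $n$ and $m$ [BH19], and so can the determinant. This gives all the required parities. ∎

We now specify the randomness. A distribution on $n\times n$ matrices is *endpoint-independent* if it is unchanged by interchanging any two entries of a row [B83, KS95]. As in [KS95], the matrix includes its diagonal. Call a distribution *column-invariant* if it is unchanged by every permutation of the columns. Endpoint-independent distributions are column-invariant. So is the result of randomly permuting the columns of any fixed matrix.

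**Theorem 2.1** *Let a network be drawn from a column-invariant distribution whose finite costs are integers of at most $2^{\sqrt{\log n}}$ bits. There is a randomized algorithm that always runs in time $\exp(2^{O(\sqrt{\log n}\log\log n)})$ and, with probability $1-O(\log n/\Gamma)$, returns a minimum cost tour or correctly reports that there is none.*

**Proof.** Multiply the costs by $n^4$, add independent uniform integers from $\{1,\ldots,n^3\}$, and run FAST_TOUR. An optimal tour for the new costs is optimal for the old ones. By the isolation lemma, there is more than one with probability at most $1/n$.

The new distribution is still column-invariant. We may therefore fix the matrix and identify its columns with its rows by a uniformly random bijection. For each of the two signs, the assignments of that sign and of cost at most $\tau$ form a chain of at most $e^{\sqrt\Gamma}$ families as $\tau$ varies. These chains do not depend on the bijection.

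If the optimal tour $x$ is unique and has cost $\tau$, then it is the only tour in $F_\tau$. By Theorem 3.1 below, applied to both chains, $x$ is locatable in $F_\tau$ except with probability $O(\log n/\Gamma)$. Lemmas 2.1 and 2.2 complete the proof. ∎

**Corollary 2.1** *The same time and probability bounds hold for the following problems.*

*(a) A minimum cost Hamiltonian path from $s$ to $t$, for a fixed pair $s\ne t$, under the hypotheses of Theorem 2.1.*

*(b) A shortest simple path from $s$ to $t$, under the same hypotheses, if all costs lie in $[-C,-C(1-1/n)]$ for some $C>0$.*

*(c) ATSP with independent real costs that have a common density on $[-1,1]$ bounded by a known $\phi=n^{O(1)}$.*

**Proof.** For (a), delete row $t$ and column $s$, and regard row $s$ and column $t$ as one vertex. The resulting distribution is column-invariant. In (b), every Hamiltonian path is cheaper than every path with fewer edges.

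For (c), round the costs to multiples of $1/(\phi n^5)$. This changes the optimum only if the two best tours differ in cost by at most $2/(\phi n^4)$. Then some edge cost is that close to the threshold at which the edge enters the optimum, and this threshold depends only on the other costs. As in [BV06], the probability is $O(n^{-2})$. ∎

## 3 Optimal Tours Are Locatable

The proof has two parts. Section 3.2 shows that after a few constraints are imposed, a family with only one tour is sparse at distances close to the size of the instance. To handle a smaller distance we contract the instance to about that size. Section 3.3 then carries the constraints back to the original instance without greatly increasing their number.

### 3.1 Contraction

An *instance of size $K\le n$* consists of $K$ rows, $K$ columns and a uniformly random bijection $\sigma$ from columns to rows, called the *wiring*. An assignment $g$ is a tour if $\sigma g$ is a single cycle.

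A *partial wiring* $\theta$ is an injective partial map from columns to rows, viewed as a set of pairs. There are at most $n^{3P}$ partial wirings with at most $P$ pairs. We say that $g$ *respects* $\theta$ if the partial map $\theta g$ has no cycle. We write $G[\theta]$ for the members of $G$ that respect $\theta$.

Choose $k$ rows as *depots*. Let $\sigma_k$ consist of the pairs of $\sigma$ whose row is not a depot, and call the other $k$ columns *free*. The *route* of $g$ from a depot applies $g$ and $\sigma_k$ alternately until it reaches a free column. The routes are disjoint and define a bijection $g^{(k)}$ from depots to free columns. Put
$$G^{(k)}=\{g^{(k)}:g\in G[\sigma_k]\}.$$

Given $\sigma_k$, the depots and free columns form an instance of size $k$. The following facts are immediate.

- $g$ is a tour exactly when it respects $\sigma_k$ and $g^{(k)}$ is a tour.
- If $\theta$ is a partial wiring of the contracted instance, then $g$ respects $\sigma_k\cup\theta$ exactly when $g$ respects $\sigma_k$ and $g^{(k)}$ respects $\theta$.
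- Contraction does not increase distances, and it may be performed in stages.
- If the members of $G$ have one sign, so do the members of $G^{(k)}$. Indeed, $\sigma g$ and $\sigma g^{(k)}$ have equally many cycles when $g$ respects $\sigma_k$.

We often use the fact that the first-return map of a uniform permutation on a fixed subset is uniform.

**Lemma 3.1** *Let $g,g'$ be fixed assignments at distance $\Delta$.*

*(a) If $\Delta\le2^{-24}k$, their contractions are at distance at least $\Delta/2$, except with probability at most $e^{-2\Delta}$.*

*(b) If $K\ge\Gamma^{50}$, $k=\lceil K/\Gamma^5\rceil$ and $\Delta\ge K/\Gamma^3$, their contractions are at distance at least $(1-4/\Gamma)k$, except with probability at most $\exp(-K/\Gamma^{13})$.*

**Proof.** Let $U$ be the set of rows on which $g$ and $g'$ differ.

(a) Let $\varphi$ be the first-return map of $\sigma g$ on $U$ together with the depots, and let $\rho=g^{-1}g'$. Suppose that $u\in U$ and that none of $\varphi^{-1}(u),\varphi(u),\varphi(\rho u)$ lies in $U$. Start from $u$ if it is a depot, and from $\varphi^{-1}(u)$ otherwise. The two routes lead to the distinct depots $\varphi(u)$ and $\varphi(\rho u)$. Different rows $u$ give different starting depots.

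The contracted distance is therefore at least $\Delta-3Z$, where $Z=|\{v\in U:\varphi(v)\in U\}|$. Finally,
$$\Pr(Z\ge\Delta/6)\le2^\Delta(\Delta/k)^{\Delta/6}\le2^{-3\Delta}.$$

(b) Fix a depot $v_0$. Expose $\sigma$ along its $g$-route as far as the next depot, and then do the same for $g'$. The newly exposed rows form an initial part of a uniformly random ordering $v_1,v_2,\ldots$ of all rows. Consider three events:

- the first $v_i$, $i\ge1$, that is a depot or lies in $U$ is a depot;
- the second depot in the ordering comes after position $\Gamma^6$;
- $g(v)=g'(v')$ for distinct rows $v,v'$ among $v_0,\ldots,v_{\Gamma^6}$.

Their probabilities are at most $k/\Delta$, $2/\Gamma$ and $O(\Gamma^{12}/K)$. If none occurs, the two routes separate and never meet again. So the expected number of depots on which the contractions agree is at most $3k/\Gamma$.

Interchanging two values of $\sigma$ changes this number by at most 4. By Azuma's inequality, it exceeds its mean by $k/\Gamma$ with probability at most $\exp(-k^2/(32\Gamma^2K))$. ∎

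### 3.2 Diverse families contain tours

**Lemma 3.2** *In an instance of size $k$, fix $k^2$ assignments of one sign at pairwise distance at least $(1-\eta)k$, where $\eta\le1/2$. Condition on the sign of $\sigma$ that allows them to be tours. Then at least two are tours with probability $1-O(\eta+1/k)$.*

**Proof.** Each is a tour with probability $2/k$. Boccara's formula [B80] (see also [S11]) says that a permutation with cycle lengths $\lambda_i$ is a product of two $k$-cycles in
$$(k-1)!\int_0^1\prod_i\big(z^{\lambda_i}-(z-1)^{\lambda_i}\big)\,dz$$
ways. Applied to $g^{-1}g'$, the integral is the probability that $g'$ is a tour given that $g$ is.

A fixed point contributes a factor 1. For $\lambda\ge2$, the factor has absolute value at most
$$(z^2+(1-z)^2)^{\lambda/2}\le e^{-\lambda z(1-z)}.$$
If $g,g'$ are at distance $s$, the integral is thus at most $(2/s)(1+O(1/s))$. The number of tours has mean $2k$ and variance $O(\eta+1/k)k^2$. Apply Chebyshev's inequality. ∎

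**Lemma 3.3** *Let $K\ge\Gamma^{50}$. Let $G_1\subseteq\cdots\subseteq G_m$ be fixed families of assignments of one sign, where $m\le e^{\sqrt\Gamma}$. With probability $1-O(1/\Gamma)$, for every $G_i$ containing exactly one tour there is a $\theta\subseteq\sigma$ with $|\theta|\le\Gamma^{30}$ such that $G_i[\theta]$ is $(K/\Gamma^3,n^4)$-sparse.*

**Proof.** Fix $G=G_i$. For every partial wiring $\theta$ of size at most $\Gamma^{30}$ for which $G[\theta]$ is not sparse, fix a set $Y(\theta)$ of $n^4$ members that witnesses this. Call $G$ *rich* if $Y(\theta)$ exists for all $\theta\subseteq\sigma$ of size at most $\Gamma^{30}$.

Put $L=\Gamma^6$, and call a cycle *short* if its length is at most $L$. Starting with $\theta=\emptyset$, run at most $L^4$ rounds of the following process. Halt if $Y(\theta)$ does not exist, and otherwise choose a random $g\in Y(\theta)$. If $\sigma g$ has no short cycle, *succeed*. If it has one, add to $\theta$ the wiring pairs of its shortest cycle, breaking ties by the smallest row. Throughout, $|\theta|\le L^5=\Gamma^{30}$.

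We claim that a round, given that it chooses an assignment, succeeds with probability at least $(eL)^{-3}$. Fix the random indices used to choose from the sets $Y(\theta)$. Let $p_j$ be the probability that a given round chooses an assignment $g$ and that $\sigma g$ has exactly $j$ short cycles.

For a wiring counted by $p_j$, $j\ge1$, make the following *switches*. Choose a short cycle $Z$ of $\sigma g$ and a column $\alpha$ on it outside the domain of $\theta$. There are $r\ge1$ such columns because $g$ respects $\theta$. Give the choice weight $1/r$. Next choose a column $\beta$ outside the domain of $\theta$ that is not within $L$ steps of $\alpha$, in either direction, for any assignment chosen so far, including $g$. There are at least $K/2$ choices. Interchange $\sigma(\alpha)$ and $\sigma(\beta)$. These switches have total weight at least $jK/2$.

A switch leaves the earlier rounds unchanged. It does not touch their chosen cycles. For each earlier assignment, it either splits a cycle into two long ones or merges two cycles into one that is longer than the chosen cycle. For $g$, it merges $Z$ with another cycle and leaves $j-1$ or $j-2$ short cycles.

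In the switched wiring, $Z$ consists of the columns that follow $\beta$, up to and including $\alpha$. So $\beta$ and $r$ determine the reverse switch. The weight entering any wiring is at most $KH$, where $H=\sum_{r\le L}1/r$. With $p_{-1}=0$, we obtain
$$jp_j\le2H(p_{j-1}+p_{j-2}).$$
The coefficients of $\exp(2H(z+z^2/2))$ satisfy this recurrence with equality. Hence $\sum_jp_j\le e^{3H}p_0\le(eL)^3p_0$, which proves the claim.

It follows that the probability that $G$ is rich and the process does not succeed is at most $\exp(-L/e^3)$. Consider a wiring for which every $Y(\theta)$ has fewer than $n^2$ members without short cycles. On such a wiring the process succeeds with probability at most $L^4/n^2\le1/2$. So, except with probability $2\exp(-L/e^3)$, richness implies that some $Y(\theta)$ has $n^2$ members without short cycles.

Now choose $k=\lceil K/\Gamma^5\rceil$ depots at random, independently of $\sigma$, and use the same depots for all $i$. They meet every cycle of these $n^2$ members except with probability $n^3e^{-\Gamma}$. Apply Lemma 3.1(b) to every pair in every $Y(\theta)$, and take a union bound over $i$. Except with probability $e^{-\Gamma/2}$, every rich $G_i$ has this property:

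> $G_i^{(k)}$ has $k^2$ members at pairwise distance at least $(1-4/\Gamma)k$.

The least index $i_0$ with this property, if there is one, is determined by the depots and $\sigma_k$. By Lemma 3.2, with probability $1-O(1/\Gamma)$, either $G_{i_0}$ contains two tours or the sign of $\sigma$ excludes tours from all the families. In both cases, a family with exactly one tour is not rich. ∎

### 3.3 Lifting constraints

A constraint in a contracted instance concerns entire routes. Listing those routes would multiply its size by their length. The next lemma loses only a factor $\log^2n$. The partial wiring it produces need not be contained in $\sigma$.

**Lemma 3.4** *Consider an instance of size $K$ with $k$ depots, and a fixed family $G\subseteq B(h,D)$. Let $P\ge1$, $Q=P\log^2n$ and $N\le n^5$, and assume*
$$K\le k^{21/20},\qquad Q\le k^{1/40},\qquad Q\log^2n\le d\le D\le2^{-25}k.$$
*With probability at least $1-e^{-P}$, the following holds for every partial wiring $\theta$ of the contracted instance with $|\theta|\le P$, and every assignment $x$ that respects $\sigma_k\cup\theta$.*

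*If $G^{(k)}[\theta]$ is $(d/2,N)$-sparse, then $x$ respects some partial wiring $\theta'$ with $|\theta'|\le Q$ for which $G[\theta']$ is $(d,4N)$-sparse.*

**Proof.** For each $\theta'$ of size at most $Q$ for which $G[\theta']$ is not $(d,4N)$-sparse, fix a witness $Y(\theta')$ of $4N$ members. These sets do not depend on $\sigma$. By Lemma 3.1(a), all of them contract to sets with pairwise distance at least $d/2$, except with probability at most $16N^2n^{3Q}e^{-2d}\le e^{-P}/2$. Outside that event, the hypothesis on $\theta$ implies:
$$\text{fewer than $N$ members of each $Y(\theta')$ respect $\sigma_k\cup\theta$.}\tag{1}$$

Fix $\theta$ and condition only on its columns being free. Replace $\sigma$ by a uniform extension $\tilde\sigma$ of $\sigma_k\cup\theta$. It is uniform among all wirings that contain $\theta$. From now on, *depot* means one of the at least $k/2$ depots outside the range of $\theta$. An assignment $g$ respects $\sigma_k\cup\theta$ exactly when every cycle of $\tilde\sigma g$ contains a depot.

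Put $q=\lceil10P\log n\rceil$. We will exclude further events of total probability $O(2^{P-q}n)$, which is small enough for a union bound over the $n^{3P}$ choices of $\theta$.

A *segment* is a nonempty sequence of distinct wiring pairs
$$h(v_0)\mapsto v_1,\quad h(v_1)\mapsto v_2,\quad\ldots,\quad h(v_{r-1})\mapsto v_r.$$
Its *ends* $v_0,v_r$ may coincide, and its other rows are *interior*. Its *shortcut* is the single pair $h(v_0)\mapsto v_r$.

**Step 1.** *We find a set $S$, with $\theta\subseteq S\subseteq\sigma_k\cup\theta$, that is partitioned into at most $3q$ segments, each pair of $\theta$ being a segment, such that*
$$\text{fewer than $2N$ members of each $Y(\theta')$ respect $S$.}\tag{2}$$

Let $Z$ be the number of depot-free cycles of $\tilde\sigma h$. At most $P$ of them lie within $\theta$, and the others are cycles of a uniform permutation of the paths of $\theta h$. Thus $\mathbb E\,2^Z\le2^P(K+1)$. Exclude the event $Z\ge q$. Let $S$ initially consist of $\theta$ and the pairs on these cycles. This gives at most $2P+q$ segments.

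If (2) fails, take the first $Y(\theta')$ for which it fails, and the first $2N$ members of it that respect $S$, in fixed orders. Choose one such member $g$ and a depot-free cycle of $\tilde\sigma g$, and add the pairs of that cycle to $S$. Give this choice weight $1/N$. By (1), the available choices have total weight at least 1.

Since $g$ respects $S$, the map $Sg$ partitions the rows into paths. *Mark* a path if it has more than one row or has a row on which $g\ne h$. The chosen cycle contains a marked path, because the depot-free cycles of $\tilde\sigma h$ are already in $S$. If it contains $j$ marked paths, it adds $j$ segments to $S$.

A *run* is a sequence of such choices, and its weight is the product of their weights. Stop a run when it has added at least $q$ segments, and then call it *long*. Unless some run achieves (2) earlier, the long runs have total weight at least 1.

To bound their expected weight, allow runs to start from any subset of fewer than $q$ depot-free cycles of $\tilde\sigma h$, still requiring each later cycle to contain a marked path. A prescribed run is then available precisely when its set $S$ is contained in $\tilde\sigma$. Given this, $\tilde\sigma$ induces a uniform permutation of the paths of $Sg$.

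At most $D+3q\le2D$ of these paths are marked, and at least $k/2$ begin at a depot. The expected number of depot-free cycles with exactly $j$ marked paths is therefore at most $\mu^j$, where $\mu=4D/k$. The $2N$ choices of $g$ have total weight 2. Summing over compositions of the number $s$ of added segments, the expected weight of long runs is at most
$$\mathbb E\,2^Z\cdot\sum_{s\ge q}2^s(2\mu)^s\le2^{P-q}(K+1).$$
Markov's inequality completes Step 1.

**Step 2.** *We replace $S$ by the shortcuts of a slightly finer partition.*

For a partition $\Pi$ of $S$ into segments, let $\theta_\Pi$ be the partial wiring formed by their shortcuts. We refine $\Pi$ by splitting segments at interior rows, in two kinds of steps.

*Repairs.* Suppose that $x$ does not respect $\theta_\Pi$. Since $x$ respects $S$, some segment on a cycle of $\theta_\Pi x$ has an interior row $u$ with $x(u)\ne h(u)$. Split at the first such row.

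To count repairs, link one segment to another when $x$ maps the last row of the first to the first column of the second. The links form paths and cycles. Define
$$\Psi=(\text{number of paths})+2\,(\text{number of cycles}).$$
Initially $\Psi\le6q$. A split opens a cycle or cuts a path, and then creates at most two links. It therefore raises $\Psi$ by at most 3.

A repair lowers $\Psi$ by at least 1. It first opens a cycle into a path. Since $x(u)\ne h(u)$, this path cannot close on itself with one link. It can close only after absorbing another path, and those two changes cancel. Hence, if $a$ other splits have been made, the number $b$ of repairs satisfies
$$b\le6q+3a.\tag{3}$$

*Tests.* Suppose that $x$ respects $\theta_\Pi$. If $Y(\theta_\Pi)$ does not exist, then $\theta'=\theta_\Pi$ proves the lemma. Otherwise choose $g\in Y(\theta_\Pi)$ that does not respect $S$, with weight $1/(2N)$. By (2), these choices have total weight at least 1.

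There are distinct rows $u,v$ on the segments, at least one of them interior, with $g(u)=h(v)$. If not, a cycle of $Sg$ would traverse each segment it meets from end to end, and would give a cycle of $\theta_\Pi g$. Take the first such pair and split at whichever of $u,v$ are interior.

Stop a run when its tests have made $a\ge40q$ splits, and call it *long*. By (3), there are never more than $200q\le Q$ segments. Unless some run proves the lemma, the long runs have total weight at least 1.

We bound this weight for all $S$ and $x$ at once. The *record* of a run lists its initial shortcuts, its chosen assignments, and the row and segment of each split. A record determines all the successive sets $\theta_\Pi$. Call it *realized* if, for each final shortcut $h(v)\mapsto u$, the first end or depot reached from $v$ under $\tilde\sigma h$ is $u$, and $u$ is not a depot. Every actual run has a realized record.

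Expose these walks one at a time. Apart from the pairs of $\theta$, each ends at a prescribed row with conditional probability at most $2/k$, because all the depots remain possible. A fixed record with $a+b$ splits is thus realized with probability at most $(2/k)^{a+b}$.

Charge a factor $2/k$ to each split. The weighted numbers of choices for one step are then bounded as follows.

| Step | Weighted choices | After the charge |
|---|---|---|
| Repair | $KQ$ | $2k^{0.075}$ |
| Test with one split | $2\cdot4Q\cdot Q$ | $k^{-0.475}$ |
| Test with two splits | $2\cdot D\cdot Q^2$ | $k^{-0.95}$ |

In a test, the factor 2 accounts for $g$. With one split, $u$ or $v$ is one of at most $2Q$ ends, and it determines the other. With two splits, $u$ is one of at most $D$ rows on which $g\ne h$. Each factor $Q$ chooses a segment.

There are at most $(K^2+1)^{3q}\le k^{6.5q}$ initial sets of shortcuts. We absorb the choices of step types by weakening the exponents slightly. By (3), the expected weight of realized long records is at most
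$$k^{6.5q}\sum_{a\ge40q}k^{0.08(6q+3a)-0.47a}\le k^{-q}.$$
Markov's inequality completes the proof. ∎

### 3.4 All scales

**Theorem 3.1** *In an instance of size $n$, let $F_1\subseteq\cdots\subseteq F_m$ be arbitrary fixed families of assignments of one sign, where $m\le e^{\sqrt\Gamma}$. With probability $1-O(\log n/\Gamma)$, whenever $F_i$ contains exactly one tour $x$, that tour is locatable in $F_i$.*

**Proof.** Put $t=\lceil15\log\log n\rceil$ and $P_j=\Gamma^{30}(\log n)^{(2t+2)j}$. There are at most $\log n/\log\Gamma$ scales, so the choice of $\Gamma$ gives $P_{j+1}\le\Gamma^{31}$ for every scale $D_j$.

We first define sets $H_j$ of centers, independently of $\sigma$. Let $H_0$ contain one assignment. For each $i$, each $h\in H_j$ and each partial wiring $\theta$ of size at most $P_j(\log n)^{2t}$, consider the family
$$(F_i\cap B(h,D_j))[\theta].\tag{4}$$
If it is $(D_j/\Gamma^2,n^5)$-sparse, put into $H_{j+1}$ a maximal subset of it with pairwise distances at least $D_j/\Gamma^2$. By induction, $|H_j|\le e^{P_j/2}$.

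Fix a scale $D=D_j$. Define
$$K_0=\min\{n,\lceil2^{25}D\rceil\},\qquad K_{r+1}=\min\{n,\lfloor K_r^{21/20}\rfloor\},$$
and stop on reaching $n$, which takes at most $t$ steps. For contraction to size $K_r$, use the first $K_r$ rows as depots.

Conditionally on $\sigma_{K_0}$, apply Lemma 3.3 to the chain $F_i^{(K_0)}$. This fails with probability $O(1/\Gamma)$ and involves no choice of center.

Next, for each $i$, each $h\in H_j$ and each step $r$, condition on $\sigma_{K_{r+1}}$. Apply Lemma 3.4 to the contraction of $F_i\cap B(h,D)$ to size $K_{r+1}$, with center $h^{(K_{r+1})}$ and
$$k=K_r,\quad P=P_j(\log n)^{2r},\quad d=2^{r+1}K_0/\Gamma^3,\quad N=4^rn^4.$$
Its hypotheses hold because $D\ge\Gamma^{1300}$. These applications fail with total probability at most $m|H_j|te^{-P_j}\le e^{-\Gamma}$. Summing over the scales gives the stated probability.

Suppose that no application fails, and that $x$ is the only tour in $F_i$. We show by induction that some $h\in H_j$ is within distance $D_j/2$ of $x$. This is clear for $j=0$.

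Given such an $h$, take the partial wiring supplied by Lemma 3.3. It is a proper part of the contracted wiring, so the tour $x^{(K_0)}$ respects it. Lift it through $K_1,K_2,\ldots,n$ by Lemma 3.4. We have $2^tK_0/\Gamma^3\le D_j/\Gamma^2$ and $4^tn^4\le n^5$. So the result is a partial wiring $\theta_j$, respected by $x$, for which (4) is $(D_j/\Gamma^2,n^5)$-sparse. Since $x$ belongs to (4), some member of $H_{j+1}$ is within distance $D_j/\Gamma^2\le D_{j+1}/2$ of it. This completes the induction.

Let $J$ consist of the edges of $x$ whose rows lie in the range of some $\theta_j$. Then $|J|\le\Gamma^{32}$. A cycle of $\theta_jg$ uses only such rows, so every assignment $g\supseteq J$ respects every $\theta_j$. Also $B(x,D_j/2)\subseteq B(h,D_j)$ for the center $h$ used at scale $D_j$. Hence $J$ witnesses that $x$ is locatable. ∎

## 4 Conclusion and Open Problems

For small integer costs, one random permutation of the endpoints makes any ATSP instance solvable in time $\exp(n^{o(1)})$ with high probability. Three questions remain.

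First, can the time be made quasi-polynomial, or polynomial? Second, can arbitrary real costs be handled? Theorem 3.1 does not mention costs, but it limits the length of the chain, and Lemma 2.2 needs small integers. Third, does the result extend to all shortest simple path instances with negative cycles? When vertices may be skipped, the assignment relaxation itself depends on the wiring, and our proof does not apply.
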